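# The Best Edge of a Weak Learner of Given VC Dimension, for Arbitrary Labels and for Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest edge over random guessing that a binary base class of VC dimension $d$ can guarantee on every weighted sample of at most $m$ points from an ordered domain of size $n$, when the labels form at most $k$ intervals. Mannor and Meir showed that linear classifiers guarantee an edge of order $1/k$, and of order $1/m$ for arbitrary labels. For all $2\le d\le k\le m\le n$ we give upper and lower bounds on the best edge over all such classes. The bounds agree except for a constant factor and a constant in an exponent. For arbitrary labels, the best edge is $\Theta(d/m)$ when $d$ is below $\log_2(\log n/\log m)$ by a suitable additive constant, and it is $\Omega(m^{-1/2-\eta})$ once $d$ exceeds that value by a suitable multiple of $1/\eta$. For $k$ intervals under arbitrary distributions, and $d\ge\max\{\log k,\log_2\log n\}$, the best edge is $\Theta\big(d/k+\sqrt{d/k}/\log(en/k)\big)$.

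## 1 Introduction

Boosting builds an accurate classifier from base classifiers whose weighted error is at most $1/2-\gamma$. Its guarantees improve with the edge $\gamma$ and deteriorate with the VC dimension of the base class [14]. Mannor and Meir [12] proved that linear classifiers have edge at least $1/(4m)$ on any $m$ distinct points, whatever the labels and weights. They also proved an edge of $1/(4k)$, under any distribution on the line, for targets consisting of $k$ intervals. We ask how far these two guarantees can be improved if the base class may be chosen freely, subject only to its VC dimension $d$.

The general bounds in the literature concern the most favourable point sets. Alon *et al.* [1] showed that every set of $m$ points has a labelling on which the edge is $O_d(m^{-1/2-1/(2d)})$. Da Cunha, Larsen and Zou [7] gave the bound $O(\sqrt{d/m})$, and showed that it is attained on some sets when $d$ is at least of order $\log m$. The guarantee in [12] holds for *every* point set, and so corresponds to what [1] calls the interpolation dimension. On an infinite domain this requirement limits the edge to $O(d/m)$, by an argument familiar in model theory (see Chapter 2 of [15]). Ramsey's theorem provides $m$ points along which no hypothesis changes sign more than $2d$ times, and one labels them alternately. That argument uses a domain whose size is a tower of height about $d$, so it says little about inputs of moderate bit length.

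We treat every domain size. Let $\Gamma(n,m,k,d)$ be the best edge that a binary class of VC dimension at most $d$ on $\{1,\dots,n\}$ can guarantee on all weighted samples of at most $m$ points labelled by at most $k$ intervals. Put

$$
W=\min\Big\{\sqrt{m/k},\ \log(en/k)\Big\},\qquad \Lambda=\frac{\log k}{d}+\frac{\log n}{2^d}.
$$

Our two main results give absolute constants $c,C>0$ such that, for $2\le d\le k\le m\le n$,

$$
c\left(\frac dk+\sqrt{\frac dk}\;\frac{e^{-C\Lambda}}{W}\right)\ \le\ \Gamma(n,m,k,d)\ \le\ C\left(\frac dk+\sqrt{\frac dk}\;\frac{e^{-c\Lambda}}{W}\right). \tag{1}
$$

The case $k=m$ is that of arbitrary labels. Here (1) shows that the edge moves away from $d/m$ and towards $\sqrt{d/m}$ at VC dimension $\log_2(\log n/\log m)$, and it locates this point to within an additive constant. For fixed $d$, a domain of size polynomial in $m$ already forces the rate of [12].

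The case $m=n$ is that of $k$ intervals under arbitrary distributions. Here the second term loses a factor $\log(en/k)$. Intervals can therefore be harder than $k$ arbitrarily labelled points, although both families of targets have VC dimension $k$. To our knowledge, the dependence on $n$ and $m$ in the upper bound is new, as is a construction that matches it.

## 2 A Bound on the Edge of Any Weak Learner

Our interest in the edge comes from the margin bound of Schapire *et al.* [14]. Let $H$ have VC dimension $d$, and let $\mathrm{co}(H)$ be its convex hull. For $\theta>0$, with probability at least $1-\delta$ over an independent sample $S$ of size $m$, every $F\in\mathrm{co}(H)$ satisfies

$$
\mathbf P[YF(X)\le0]\le \mathbf P_S[YF(X)\le\theta]+O\left(\sqrt{\frac{d\log^2(m/d)}{\theta^2m}+\frac{\log(1/\delta)}{m}}\right). \tag{2}
$$

By the minimax theorem, the largest margin attainable on all points of a sample is twice the edge under the worst weighting of that sample.

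Throughout, $[n]=\{1,\dots,n\}$ and $\log$ is the natural logarithm. The letters $c,C$ denote positive absolute constants that may change from line to line. We identify distinct points $x_i$, labels $y_i\in\{\pm1\}$ and a probability vector $P$ with the signed measure $\mu=\sum_iP_iy_i\delta_{x_i}$. Thus $\|\mu\|_1=1$, and a binary classifier $h$ has weighted error $(1-\mu(h))/2$.

**Definition 1** *An $(m,k)$-sample is a signed measure $\mu$ on $[n]$ with $\|\mu\|_1=1$ and at most $m$ atoms, whose signs, read from left to right, form at most $k$ runs. We set*

$$
\gamma_H(m,k)=\frac12\inf_\mu\sup_{h\in H}\mu(h),\qquad \Gamma(n,m,k,d)=\max_H\gamma_H(m,k),
$$

*where $\mu$ ranges over $(m,k)$-samples and the maximum is over nonempty $H\subseteq\{\pm1\}^{[n]}$ of VC dimension at most $d$.*

We use the following known facts. In the first three, $H$ is a binary class of VC dimension at most $d$.

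* **(F1)** (Sauer's lemma.) For $N\ge d$, the class $H$ has at most $(eN/d)^d$ restrictions to any set of at most $N$ points.
* **(F2)** (Haussler [10].) Let $\pi$ be a probability measure and $0<\epsilon\le1$. Any family of members of $H$ that pairwise disagree with $\pi$-probability more than $\epsilon$ has size at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$.
* **(F3)** (Assouad [2].) The dual class, consisting of the functions $h\mapsto h(x)$, has VC dimension less than $2^{d+1}$.
* **(F4)** (Bañuelos and Kwaśnicki [3].) For $q\ge2$, the discrete Hilbert transform $Tg(t)=\sum_{x\ne t}g(x)/(x-t)$ has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell^q(\mathbb Z)$.
* **(F5)** (Symmetrization and the sub-Gaussian maximal inequality; see [5].) Let $Y_1,\dots,Y_M$ be independent bounded random functions of a finite index $f$. Suppose that in every outcome the vector $(Y_i(f))_{i\le M}$ takes at most $L$ values as $f$ varies. Then
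$$
\mathbf E\max_f\Big|\sum_i\big(Y_i(f)-\mathbf EY_i(f)\big)\Big|\le2\,\mathbf E\max_f\Big(2\log(2L)\sum_iY_i(f)^2\Big)^{1/2}.
$$

The hard sample will be assembled from about $k/2$ pieces, each with one change of sign. We begin with a single piece. The kernel $1/(x-t)$ that it uses goes back to work on triangular truncation [11], and a related logarithm appears in the Euclidean margin of thresholds [8].

**Lemma 1** *Let $S\subseteq[n]$ have $R\ge2$ elements, let $s\ge1$ be an integer, and put $w=\min\{\sqrt s,\log R\}$. There is a random signed measure $\nu$ with at most $s+1$ atoms, all in $S$, such that $\nu(1)=0$, $1\le\|\nu\|_1\le2$, and all negative atoms lie to the left of all positive atoms. Moreover, if $g:S\to[-1,1]$ and $a=R^{-1}\sum_{x\in S}|g(x)|$, then*

$$
\mathbf E|\nu(g)|\le3a,\qquad \mathbf E|\nu(g)|^q\le(Cq/w)^q\,a^{1/4}\quad(q\ge2).
$$

**Proof** The idea is to place the change of sign at random and to spread the weight evenly over all scales of distance from it. Identify $S$ with $[R]$, preserving order, and let $z(t)=\sum_{x\in S\setminus\{t\}}1/|x-t|$. With $z_0=\sum_{j<R}1/j\ge\log R$ we have $z_0\le z(t)\le2z_0$.

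Draw $t$ uniformly from $S$. Given $t$, draw $x_1,\dots,x_s$ independently, choosing $x\neq t$ with probability $1/(z(t)|x-t|)$. Set

$$
\nu=\frac1s\sum_{j=1}^s\mathrm{sgn}(x_j-t)\,(\delta_{x_j}-\delta_t).
$$

The atoms left of $t$ are negative, those right of $t$ are positive, and their absolute values sum to one. The atom at $t$ has absolute value at most one. This gives the deterministic claims.

Write $\nu(g)=s^{-1}\sum_j\xi_j$, where $\xi_j=\mathrm{sgn}(x_j-t)(g(x_j)-g(t))$. For each $x$ we have $\mathbf P(x_j=x)\le z(x)/(Rz_0)\le2/R$. Hence $\mathbf E|\xi_j|\le3a$, which proves the first inequality. Also $\mathbf E\xi_j^2\le6a$.

Extend $g$ by zero to $\mathbb Z$. Then

$$
b(t):=\mathbf E[\xi_j\mid t]=\frac{Tg(t)-g(t)\,T1_S(t)}{z(t)}.
$$

Take norms with respect to the uniform distribution on $S$. By (F4), $\|b\|_q\le4q/\log R$, and

$$
\|b\|_2\le\frac{4\|g\|_2+\|g\|_4\,\|T1_S\|_4}{\log R}\le\frac{12a^{1/4}}{\log R}.
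$$

It follows that $\mathbf E\,\nu(g)^2\le\|b\|_2^2+6a/s\le Ca^{1/2}/w^2$.

Given $t$, Hoeffding's inequality bounds the $L_q$ norm of $\nu(g)-b(t)$ by $C\sqrt{q/s}$. Therefore $\mathbf E|\nu(g)|^q\le(Cq/w)^q$ for all $q\ge2$. Substitute these two estimates into

$$
\mathbf E|\nu(g)|^q\le\big(\mathbf E\,\nu(g)^2\big)^{1/2}\big(\mathbf E|\nu(g)|^{2q-2}\big)^{1/2}
$$

to obtain the second inequality. ∎

We now join the pieces. Fix $2\le d\le k\le m\le n$ and a binary class $H$ of VC dimension at most $d$. Put

$$
K=\lfloor k/2\rfloor,\quad u=K/d,\quad N=\lfloor n/K\rfloor,\quad R=\lceil\sqrt N\,\rceil,\quad s=\min\{\lfloor m/k\rfloor,\lceil u\rceil\},
$$

and let $w=\min\{\sqrt s,\log R\}$. Note that $N\ge\max\{2,n/k\}$. In Lemmas 2 and 3 we assume that $u$ exceeds a large absolute constant, since otherwise the upper bound in (1) is trivial.

Take $K$ disjoint intervals $B_1,\dots,B_K\subseteq[n]$ of size $N$. Let $S_i\subseteq B_i$ be independent random sets of size $R$, whose laws are arbitrary for now. Independently for each $i$, construct $\nu_i$ on $S_i$ by Lemma 1. Any linear combination of the $\nu_i$ has at most $K(s+1)\le m$ atoms and at most $2K\le k$ runs. If it is nonzero, it is therefore a positive multiple of an $(m,k)$-sample.

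With independent uniform signs $\sigma_i$, define

$$
Z(f)=\sum_{i=1}^K\sigma_i\nu_i(f),\qquad v(f)=\frac1K\sum_{i=1}^K\mathbf E\,\min_{\beta\in\mathbb R}\frac1R\sum_{x\in S_i}|f(x)-\beta|.
$$

The function $v$ is a seminorm. It satisfies $v(f)\le\pi(|f|)$, where $\pi$ is the law of a uniform point of $S_i$ for a uniform index $i$.

Suppose that $|f|\le4$. Since $\nu_i(1)=0$, we may apply Lemma 1 to $(f-\beta)/8$, where $\beta$ is a median of $f$ on $S_i$. With Jensen's inequality this gives

$$
\sum_i\mathbf E|\nu_i(f)|\le3Kv(f),\qquad \sum_i\mathbf E|\nu_i(f)|^q\le K(Cq/w)^q\,v(f)^{1/4}. \tag{3}
$$

Let $G=H\cup\{h-h':h,h'\in H\}$ and $G(\epsilon)=\{g\in G:v(g)\le\epsilon\}$. Both sets contain $0$.

**Lemma 2** *For any laws of the sets $S_i$ and any $\epsilon>0$,*

$$
\mathbf E\max_{g\in G(\epsilon)}|Z(g)|\le CK\,\Phi(\epsilon),\qquad\text{where}\quad \Phi(\epsilon)=\frac dK+\sqrt{\frac dK}\,\frac{\epsilon^{1/9}}{w}.
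$$

**Proof** We chain down to the scale $u^{-2}$, and show separately that all smaller scales contribute $O(d)$. We may assume $\epsilon\le2$, since $G(2)=G$.

*Small scales.* Let $\mathcal D=\{g-g':g,g'\in G,\ v(g-g')\le u^{-2}\}$. We claim that

$$
\mathbf E\max_{f\in\mathcal D}\sum_i|\nu_i(f)|\le Cd. \tag{4}
$$

For each $i$, draw $\ell=\lceil u^4\rceil$ independent copies $\nu_{i1},\dots,\nu_{i\ell}$ of $\nu_i$, each with its own copy of $S_i$. Put $X_{ij}(f)=|\nu_{ij}(f)|/8\in[0,1]$. Together the copies have at most $2sK\ell\le8du^6$ atoms. By (F1), $\mathcal D$ has at most $u^{Cd}$ restrictions to these atoms. Let

$$
U=\max_{f\in\mathcal D}\frac1{K\ell}\sum_{i,j}X_{ij}(f).
$$

By (3) and (F5),

$$
\mathbf EU\le u^{-2}+C\sqrt{\frac{d\log u}{K\ell}}\le Cu^{-2}.
$$

Now choose indices $j(i)\in[\ell]$ uniformly and independently. The selected measures $\nu_{i,j(i)}$ have the same joint law as the $\nu_i$. Condition on all the copies. Since $u^x\le1+ux$ on $[0,1]$, each $f\in\mathcal D$ satisfies

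$$
\mathbf E\,u^{\sum_iX_{i,j(i)}(f)}\le e^{uKU}.
$$

Sum this over the restrictions and apply Jensen's inequality. The conditional expectation of $\max_f\sum_iX_{i,j(i)}(f)$ is then at most $Cd+uKU/\log u$. Since $uK\,\mathbf EU\le Cd$, we obtain (4).

*A single scale.* Let $|f|\le4$ and $|\lambda|\le cw$. Expanding the exponential, and using (3) and $q!\ge(q/e)^q$, gives

$$
\log\mathbf Ee^{\lambda Z(f)}\le\sum_i\sum_{q\ge2}\frac{|\lambda|^q\,\mathbf E|\nu_i(f)|^q}{q!}\le\frac{CKv(f)^{1/4}\lambda^2}{w^2}.
$$

Consider $M$ such functions, each with $v(f)\le\delta$. For $0<\lambda\le cw$, the expected maximum of $|Z(f)|$ is at most $\log(2M)/\lambda+CK\delta^{1/4}\lambda/w^2$. Optimizing over $\lambda$ yields

$$
\mathbf E\max_f|Z(f)|\le\frac Cw\left(\delta^{1/8}\sqrt{K\log(2M)}+\log(2M)\right). \tag{5}
$$

*Chaining.* If $\epsilon\le u^{-2}$, then $G(\epsilon)\subseteq\mathcal D$ and (4) suffices. Otherwise let $\delta_j=2^{-j}\epsilon$, and let $j_*\le C\log u$ be the first index with $\delta_{j_*}\le u^{-2}$. Put $G_0=\{0\}$. For $j\ge1$, let $G_j$ be a maximal subset of $G(\epsilon)$ with pairwise $v$-distances greater than $\delta_j$.

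We have $|G_j|\le(C/\delta_j)^{2d}$. Indeed, (F2) gives a net of $H$ of disagreement radius $\delta_j/8$ under $\pi$. Its members and their differences approximate all of $G$ within $v$-distance $\delta_j/2$.

For $g\in G(\epsilon)$, choose $g_j\in G_j$ with $v(g-g_j)\le\delta_j$, and write

$$
g=\sum_{j=1}^{j_*}(g_j-g_{j-1})+(g-g_{j_*}).
$$

The last term belongs to $\mathcal D$. The $j$th increment has seminorm at most $3\delta_j$ and ranges over at most $(C/\delta_j)^{4d}$ functions. By (4) and (5),

$$
\begin{aligned}
\mathbf E\max_{g\in G(\epsilon)}|Z(g)|&\le Cd+\frac Cw\sum_{j=1}^{j_*}\left(\delta_j^{1/8}\sqrt{Kd\log(C/\delta_j)}+d\log(C/\delta_j)\right)\\
&\le Cd+\frac Cw\left(\epsilon^{1/9}\sqrt{Kd}+d\log^2u\right).
\end{aligned}
$$

Finally, $d\log^2u\le Cu^{-1/4}\sqrt{Kd}\le C\epsilon^{1/9}\sqrt{Kd}$, because $\epsilon>u^{-2}$. ∎

A large domain allows us to choose sets $S_i$ on which every hypothesis is, on average, nearly constant. The next argument adapts the one behind the spanning trees of low crossing number of Chazelle and Welzl [6].

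**Lemma 3** *If the dual class of $H$ has VC dimension at most $d^*\ge1$, the laws of the $S_i$ can be chosen so that $v(h)\le60N^{-1/(2d^*)}$ for all $h\in H$.*

**Proof** Put $\epsilon=30N^{-1/(2d^*)}$. We may assume $\epsilon\le1$. Fix $i$ and a distribution $Q$ on $H$, and give $B_i$ the pseudometric $Q\{h:h(x)\ne h(x')\}$. By (F2), applied to the dual class, at most $\sqrt N$ balls of radius $\epsilon$ cover $B_i$. One of them, centred at $x_0$ say, contains a set $S$ of $R$ points. For this set,

$$
\mathbf E_{h\sim Q}\min_\beta\frac1R\sum_{x\in S}|h(x)-\beta|\le\mathbf E_{h\sim Q}\frac1R\sum_{x\in S}|h(x)-h(x_0)|\le2\epsilon.
$$

Since $Q$ was arbitrary, the minimax theorem gives a distribution on sets $S$ for which the same bound holds in expectation for every fixed $h$. Use it as the law of $S_i$. ∎

**Theorem 1** *Let $2\le d\le k\le m\le n$. For every binary class $H$ on $[n]$ of VC dimension at most $d$, there is an $(m,k)$-sample $\mu$ such that*

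$$
\sup_{h\in H}|\mu(h)|\le C\left(\frac dk+\sqrt{\frac dk}\;\frac{e^{-\Lambda/72}}{W}\right). \tag{6}
$$

*For confidence-rated classes $H\subseteq[-1,1]^{[n]}$ of pseudo-dimension at most $d$, the same holds with the factor $e^{-\Lambda/72}$ omitted.*

**Proof** We may assume that $u$ is large, as otherwise the term $Cd/k$ exceeds one. Let $\rho$ be the infimum of $\sup_h|\mu(h)|$ over $(m,k)$-samples. Every random linear combination $\mu$ of the $\nu_i$ satisfies

$$
\rho\;\mathbf E\|\mu\|_1\le\mathbf E\sup_{h\in H}|\mu(h)|. \tag{7}
$$

We apply (7) twice, once for each term of $\Lambda$.

First choose the $S_i$ by Lemma 3 with $d^*=2^{d+1}$, as (F3) permits. Then $H\subseteq G(\epsilon_1)$, where $\epsilon_1=60N^{-1/2^{d+2}}$. The measure $\sum_i\sigma_i\nu_i$ has norm at least $K$, so Lemma 2 gives $\rho\le C\Phi(\epsilon_1)$.

The second application uses Beck's partial colouring argument [4], in the manner of [13]. Put $\epsilon_2=60K^{-1/(2d)}$. By (F2) there is a set $H_0\subseteq H$ of size at most $\sqrt K$ such that every $h\in H$ has some $\tilde h\in H_0$ with $v(h-\tilde h)\le\epsilon_2$. (If $\epsilon_2>2$, a single hypothesis suffices.)

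Given the $\nu_i$, partition the sign vectors $\sigma$ according to the values $\lfloor Z(h)\rfloor$, $h\in H_0$. There are at most $(4K+1)^{\sqrt K}$ parts. Draw $\sigma'$ uniformly from the part containing $\sigma$. Then $(\nu,\sigma')$ has the same law as $(\nu,\sigma)$.

A Hamming ball of radius $K/4$ has at most $2^Ke^{-K/8}$ elements. Each part therefore contributes at most $e^{-K/8}$ to the probability that $\sigma$ and $\sigma'$ differ in at most $K/4$ places. As $K$ is large, that probability is at most $(4K+1)^{\sqrt K}e^{-K/8}\le1/2$.

Let $\mu=\sum_i(\sigma_i-\sigma_i')\nu_i$. We have shown that $\mathbf E\|\mu\|_1\ge K/4$. By construction $|\mu(\tilde h)|\le1$ for $\tilde h\in H_0$, so

$$
\mathbf E\max_{h\in H}|\mu(h)|\le1+2\,\mathbf E\max_{g\in G(\epsilon_2)}|Z(g)|.
$$

By (7) and Lemma 2, $\rho\le C\Phi(\epsilon_2)$.

To combine the two bounds, use $K\ge k/3$, $N\ge n/k$ and $2^{d+2}\ge8d$. These give

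$$
\log\frac1{\epsilon_1\epsilon_2}\ge\frac{\log k}{2d}+\frac{\log n-\log k}{2^{d+2}}-C\ge\frac\Lambda4-C,
$$

so $\min\{\epsilon_1,\epsilon_2\}\le Ce^{-\Lambda/8}$. Also $\log R\ge c\log(en/k)$, and hence $1/w\le C/W+\sqrt{d/K}$. Substitution into $\Phi$ proves (6).

For a confidence-rated class, take the $S_i$ to be fixed sets, so that the law of $Z$ does not depend on $H$. If $\vartheta$ is uniform on $[-1,1]$, then $h=\mathbf E_\vartheta\,\mathrm{sgn}(h-\vartheta)$, where $\mathrm{sgn}(0)=1$. For each $\vartheta$, the class $\{\mathrm{sgn}(h-\vartheta):h\in H\}$ has VC dimension at most $d$. Apply Lemma 2 to it with $\epsilon=1$ and average over $\vartheta$. This gives $\mathbf E\sup_h|Z(h)|\le CK\Phi(1)$, and (7) completes the proof. ∎

**Remark 1** Linear classifiers obey a stronger bound. After any feature map $[n]\to\mathbb R^D$, both their VC dimension and their dual VC dimension are at most $D+1$. Take $k=m$ and $d^*=D+1$ in the first application of (7). The edge is then $O(D/m)$ as soon as $n\ge m^{9D+10}$. Any feature map that beats this rate by more than a constant factor therefore needs dimension $\Omega(\log n/\log m)$. The next section shows that, for general classes, a VC dimension logarithmic in this quantity is enough.

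## 3 Construction of Weak Learners with a Large Edge

Grønlund *et al.* [9] showed that a small random class can represent sparse labellings with a large margin, and their construction underlies the lower bound in [7]. If the VC dimension is bounded by the logarithm of the size of the class, their lemma yields an edge of order $\sqrt{d/m}$ once $d\ge C(\log m+\log\log n)$.

We also use a random class, with two changes. The hypotheses are strongly biased towards $-1$, which lets us bound the VC dimension directly, even when $d$ is constant. They are also drawn at many resolutions, which lets them represent long intervals.

For $j\ge0$, the *cells of level $j$* are the nonempty sets $\{a2^j+1,\dots,(a+1)2^j\}\cap[n]$, for integers $a\geq0$. A function $g:[n]\to\{-1,0,1\}$ is *$r$-sparse at level $j$* if it is constant on these cells and nonzero on at most $r$ of them.

**Lemma 4** *There are absolute constants $d_0$ and $A$ with the following property. Let $d_0\le d\le r$, $n\geq2$ and $1\le J\le\log_2(2n)$ be integers, and put*

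$$
p=\exp\left(-A\Big(1+\frac{\log r}{d}+\frac{\log n}{2^d}\Big)\right),\qquad \tau=p\sqrt{d/r}.
$$

*There is a binary class $H$ on $[n]$, closed under negation and of VC dimension at most $d$, such that for every $g$ that is $r$-sparse at some level $j<J$, some $F\in\mathrm{co}(H)$ satisfies $\|F-\tau g\|_\infty\le\tau/(2J)$.*

**Proof** Take $A\geq1$, so that $\tau\le p\le1/2$. A *random hypothesis of level $j$* is constant on the cells of that level. It equals $+1$ on each cell with probability $p$, independently, and $-1$ otherwise. At each level $j<J$, draw $B$ batches of $M$ such hypotheses, all independently, where

$$
M=\left\lceil\frac{128J^2e^d\log(2n)}{\tau^2}\right\rceil,\qquad B=\lceil Cr\log(2n)\rceil.
$$

Let $H$ consist of these hypotheses and their negatives. Since $\tau^2\ge p^2/r$, the number of hypotheses drawn is

$$
L=JBM\le Ce^dr^2p^{-2}\log^5(2n), \tag{8}
$$

with $C$ independent of $A$. We show that each of the two required properties fails with probability less than $1/2$.

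*Approximation.* Fix $g$, $r$-sparse at level $j$. Change the probability of $+1$ on each cell from $p$ to $p\pm\tau g$. Let $\varphi_\pm(h)$ be the likelihood ratios of the two new laws with respect to the original one. Then $\mathbf E\varphi_\pm=1$ and

$$
\mathbf E\varphi_\pm^2\le\left(1+\frac{\tau^2}{p(1-p)}\right)^r\le e^{2pd}\le e^d.
$$

Hence $\varphi=(\varphi_+-\varphi_-)/4$ satisfies

$$
\mathbf E[\varphi(h)h(x)]=\tau g(x)\ \text{ for all }x,\qquad \mathbf E|\varphi|\le\tfrac12,\qquad \mathbf E\varphi^2\le e^d/4.
$$

For one batch $h_1,\dots,h_M$ of level $j$, set $F=M^{-1}\sum_i\varphi(h_i)h_i$. By (F5),

$$
\mathbf E\|F-\tau g\|_\infty\le\sqrt{\frac{2e^d\log(2n)}{M}}\le\frac{\tau}{8J}.
$$

By Markov's inequality, with probability at least $1/4$ we have both $\|F-\tau g\|_\infty\le\tau/(2J)$ and $M^{-1}\sum_i|\varphi(h_i)|\le1$. The second condition puts $F$ in $\mathrm{co}(H)$, because $H$ is closed under negation.

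There are at most $J(2n+1)^r$ pairs $(j,g)$. The probability that all batches fail for some pair is at most $J(2n+1)^r(3/4)^B$. This is less than $1/2$ when the constant in $B$ is large.

*VC dimension.* Fix $D=d+1$ points. Cells are nested, so we can choose two of the points, $x$ and $x'$, such that any level $j<J$ separating $x$ from $x'$ separates all $D$ points. Namely, take a pair that shares a cell at the lowest level at which any pair does. If no pair shares a cell below level $J$, take any pair.

Consider the sign patterns on the $D$ points that equal $+1$ at $x$, equal $-1$ at $x'$, and contain each sign at least $D/4$ times. If $d_0$ is large, there are at least $2^{D-3}$ of them, by Chebyshev's inequality. Fix exactly that many. No two are negatives of each other, so shattering requires a different drawn hypothesis for each.

A given drawn hypothesis realizes a given pattern, up to sign, with probability at most $2p^{D/4}$. Indeed, either its level does not separate $x$ from $x'$, and the probability is zero, or its $D$ values are independent. Thus $H$ shatters some set of $D$ points with probability at most

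$$
n^D\big(2Lp^{D/4}\big)^{2^{D-3}}.
$$

This is less than $1/2$ if $2Lp^{D/4}\le\frac12n^{-8D/2^D}$. By (8), it suffices that

$$
\Big(\frac D4-2\Big)\log\frac1p\ \ge\ C+d+2\log r+5\log\log(2n)+\frac{4D\log n}{2^d}.
$$

For $D\ge16$, the left side is at least $(A/8)(d+\log r+D2^{-d}\log n)$. On the right, $\log\log(2n)\le d+2^{-d}\log(2n)$. The inequality therefore holds for a large absolute constant $A$. ∎

**Theorem 2** *For all $2\le d\le k\le m\le n$ there is a binary class $H$ on $[n]$, closed under negation and of VC dimension at most $d$, such that*

$$
\gamma_H(m,k)\ge c\left(\frac dk+\sqrt{\frac dk}\;\frac{e^{-C\Lambda}}{W}\right).
$$

**Proof** We give three classes and take the best of them. Let $\mu$ be an $(m,k)$-sample, and extend its labels to a function $f:[n]\to\{\pm1\}$ with at most $k$ runs. We repeatedly use that $\max_h\mu(h)\ge\mu(F)$ for $F\in\mathrm{co}(H)$.

*The first class* consists of all functions with at most $d$ runs. It has VC dimension $d$. Let $\ell=\max\{1,\lfloor(d-1)/2\rfloor\}\ge d/4$. Let $g$ equal $f$ on its $\ell$ heaviest runs, or on all of them if there are fewer, and equal zero elsewhere. Then $\mu(g)\ge\ell/k$.

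The function $g$ is the average of two members of the class. For $d\ge3$, obtain them by filling in the zeros with $+1$ and with $-1$. For $d=2$, use two oppositely oriented thresholds at the ends of the chosen run. Hence this class has edge at least $d/(8k)$.

If $d<d_0$, then $e^{-C\Lambda}\le k^{-1/2}$ for large $C$, and the theorem is already proved. Assume from now on that $d\ge d_0$.

*The second class* is given by Lemma 4 with $J=1$ and $r=m$. Let $g$ equal the labels on the atoms of $\mu$ and zero elsewhere. The corresponding $F$ has $\mu(F)\ge\tau/2$. If $m\le k^2$, the edge is therefore at least

$$
c\sqrt{d/m}\;e^{-2A\Lambda}. \tag{9}
$$

If $m>k^2$, the first class already achieves (9).

*The third class* is given by Lemma 4 with $r=2k$ and $J=\lceil\log_2(n/k)\rceil+1$. For each $x$, let $j(x)$ be the highest level below $J$ at which $f$ is constant on the cell of $x$. Put $g_j(x)=f(x)$ if $j(x)=j$, and $g_j(x)=0$ otherwise. Then $f=\sum_{j<J}g_j$, and $g_j$ is constant on the cells of level $j$.

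Level $J-1$ has at most $k$ cells. For $j<J-1$, every cell in the support of $g_j$ lies in a cell of level $j+1$ on which $f$ is not constant. There are at most $k-1$ such cells, each with at most two children. Thus every $g_j$ is $2k$-sparse at level $j$.

Let $F_j$ approximate $\tau g_j$ as in Lemma 4, and let $F=J^{-1}\sum_jF_j\in\mathrm{co}(H)$. Then $\|F-\tau f/J\|_\infty\le\tau/(2J)$, so $\mu(F)\ge\tau/(2J)$. The edge is at least

$$
c\,\frac{\sqrt{d/k}}{\log(en/k)}\;e^{-2A\Lambda}. \tag{10}
$$

The larger of (9) and (10) is at least $c\sqrt{d/k}\,e^{-2A\Lambda}/W$. Together with the first class, this proves the theorem. ∎

Theorems 1 and 2 establish (1). We now specialize to the two settings of [12].

**Corollary 1** (Arbitrary labels) *Let $2\le d\le m\le n$ and $d_c=\log_2(\log n/\log m)$. There is an absolute constant $C$ for which the following hold.*

1. *If $d\le d_c-C$, then $\Gamma(n,m,m,d)=\Theta(d/m)$.*
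2. *If $d\ge d_c+t$ with $t\ge1$, then $\Gamma(n,m,m,d)=\Omega\big(\sqrt d\;m^{-1/2-C/t}\big)$.*
3. *If $d\ge\max\{\log m,\log_2\log n\}$, then $\Gamma(n,m,m,d)=\Theta(\sqrt{d/m})$.*

**Proof** For $k=m$ we have $W=1$ and $\Lambda=(1/d+2^{d_c-d})\log m$. In the first case $e^{-\Lambda/72}\le m^{-1/2}$. In the second, $d\ge t$ and $\Lambda\le(2/t)\log m$. In the third, $\Lambda\le2$. ∎

**Corollary 2** (Intervals under arbitrary distributions) *Let $2\le d\le k\le n$. If $d\ge\max\{\log k,\log_2\log n\}$, then*

$$
\Gamma(n,n,k,d)=\Theta\left(\frac dk+\frac{\sqrt{d/k}}{\log(en/k)}\right).
$$

*With or without that condition on $d$, we have $\Gamma(n,n,k,d)=\Theta(d/k)$ whenever $\log(en/k)\ge\sqrt{k/d}$. Both statements remain true if confidence-rated classes of pseudo-dimension at most $d$ are allowed.*

**Proof** For $m=n$, the quantity $W$ is within a factor of two of $\log(en/k)$. In the first case $\Lambda\le2$. In the second, $\sqrt{d/k}/W\le2d/k$. Neither upper bound needs the exponential factor in (6). ∎

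**Remark 2** Theorem 1 also limits what a change of base class can do for (2). Suppose that votes over a class of VC dimension $d$ attain margin $\theta>0$ on every $(m,k)$-sample, where $2\le d\le k\le m\le n$. Then

$$
\frac d{\theta^2}\ge c\,\min\left\{\frac{k^2}{d},\ m,\ k\log^2\frac{en}{k}\right\}.
$$

The targets themselves have VC dimension $k$. Hence, if $k/d$ and $m/k$ tend to infinity, no base class brings the worst-case value of $d/\theta^2$ down to $O(k)$.

## 4 Discussion

We have bounded from both sides the improvement that a free choice of base class can bring to the weak learning guarantees of Mannor and Meir. For fixed VC dimension, their rates $1/m$ and $1/k$ are optimal in order already on domains of sufficiently large polynomial size. For arbitrary labels, the exponent of the edge approaches $1/2$ as the VC dimension moves past $\log_2(\log n/\log m)$. For intervals under arbitrary distributions, the square-root term is further divided by $\log(en/k)$.

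The constants multiplying $\Lambda$ in the two halves of (1) are different. The order of $\Gamma$ is therefore determined when $\Lambda$ is bounded, or when $d/k$ dominates the upper bound. In between, a factor $e^{O(\Lambda)}$ remains, and finding the exact exponent there is open. The bounds concern worst-case samples, and the classes of Lemma 4 are random. It would be useful to have explicit classes with the same edge.
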